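# LOCAL SECTIONS AND SMOOTH PARAMETRIZATION OF CONVEX-VALUED MAPPINGS WITH A SMOOTH SUPPORT FUNCTION OR OF CONSTANT DIMENSION

Claude

*Autonomous unpublished manuscript*

Boltyanskii [1, 2] established the support principle for inclusions whose right-hand side $F$ has local sections, that is, a smooth selection through every point of its graph. To do without this hypothesis, Phạm Hữu Sách [3] gave a separate argument for mappings whose values have interior points and whose support function $H(x,p)$ is continuously differentiable in $x$. Behind both hypotheses lies one question: when is an inclusion a smooth control system, $F(x)=f(x,U)$, and how can this be read from $H$? Every Lipschitz mapping with convex compact values has a Lipschitz parametrization [4, 5]. Cannarsa and Wolenski [6] drew attention to the smooth case, showed that a smooth parametrization may not exist, and developed a theory that avoids it (see also [7]).

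In this paper $F$ maps an open subset of $R^n$ to convex compact subsets of $R^m$. We prove three results.

1. If $H_x$ exists and is continuous in $(x,p)$, then $F$ has local sections (Theorem 2.1). The values need not have interior points or constant dimension. Thus the second hypothesis of [3] is a special case of the first. The smoothness obtained cannot be improved, even when $H$ is an entire function of $x$.

2. Suppose that $H_x$ is continuous, or that $\dim F(x)$ is constant. Then $F$ has, locally, a $C^1$ parametrization with a compact control set if and only if $H$ satisfies one explicit inequality involving $nm+2$ states (Theorem 3.1). When both assumptions are dropped, the inequality remains necessary but is no longer sufficient.

3. If the values have interior points, a $C^{1,1}$ parametrization can always be replaced, locally, by $a+Ax+|x|^2b$, with the control $(a,A,b)$ in a convex compact set. For each finite $k$ it can also be replaced by one of class $C^k$ in state and control jointly, with controls in a cube (Theorem 3.2).

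The closest earlier results are the following. Generalized Steiner points, studied by Dentcheva [8], give dense families of selections that inherit differentiability from $F$, but need not pass through a given boundary point. For arbitrary convex values, Fefferman, Israel and Luli [9] reduce the existence of a $C^{1,1}$ selection to the same problem on subsets of a large bounded cardinality. Jiang, Luli and O'Neill [10] characterize the existence of a $C^1$ selection by iterated Glaeser refinement. Our criterion needs no iteration and produces the parametrization by a formula. The third result is a vector counterpart of Rockafellar's theorem [11] that lower-$C^2$ functions are lower-$C^\infty$.

## §1. NOTATIONS AND DEFINITIONS

Let $\Omega\subset R^n$ be open, and let $F$ assign to each $x\in\Omega$ a non-empty convex compact subset of $R^m$. We write:

$H(x,p)=H^F(x,p)=\max\{\langle p,y\rangle: y\in F(x)\}$: support function.

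$N(x,y)=\{p:\langle p,y\rangle=H(x,p)\}$: normal cone to $F(x)$ at $y\in F(x)$.

$|A|$: Euclidean (Frobenius) norm of a matrix; $A^T$: its transpose; $p\otimes h=ph^T$.

$\operatorname{aff}$, $\operatorname{co}$, $\operatorname{ri}$: affine hull, convex hull, relative interior.

Continuity of $F$ refers to the Hausdorff metric. The letter $C$ denotes constants that may change from line to line. We shall use the formula
$$\operatorname{dist}(w,F(x))=\max_{|p|\le1}\{\langle p,w\rangle-H(x,p)\}.\tag{1.1}$$

**Definition 1.1.** A *local section* through $(x_0,y_0)$, where $y_0\in F(x_0)$, is a $C^1$ mapping $\sigma$ defined near $x_0$ with $\sigma(x)\in F(x)$ and $\sigma(x_0)=y_0$. The mapping $F$ *has local sections* if there is one through every point of its graph.

**Definition 1.2.** The mapping $F$ has a *smooth support function* if $H_x$ exists and is continuous on $\Omega\times R^m$. Such a mapping is locally Lipschitz.

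**Definition 1.3.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$.

Every bounded function that tends to $0$ at $0$ is majorized by a modulus. On bounded intervals $r\le C\omega(r)$. Put
$$\hat\omega(h)=\int_0^{|h|}\omega(r)\,dr,\qquad h\in R^n .$$
By concavity,
$$\tfrac12|h|\,\omega(|h|)\le\hat\omega(h)\le|h|\,\omega(|h|).$$
The function $\hat\omega$ is $C^1$. Its gradient $\omega(|h|)h/|h|$ has modulus of continuity $3\omega$.

**Definition 1.4.** A *$C^1$ parametrization* of $F$ on an open set $W$ consists of a compact metric space $U$ and a mapping $f:W\times U\to R^m$ such that $f$ and $f_x$ are continuous and
$$F(x)=f(x,U),\qquad x\in W.$$
It is of class $C^{1,\omega}$ if $|f_x(x,u)-f_x(x',u)|\le C\omega(|x-x'|)$ for all $x,x',u$. For $\omega(r)=r$ we write $C^{1,1}$.

On a ball with closure in $W$, every $C^1$ parametrization is of class $C^{1,\omega}$ for some $\omega$.

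**Definition 1.5.** A *jet* is a triple $u=(x_0,y_0,A)$, where $y_0\in F(x_0)$ and $A$ is an $m\times n$ matrix. We put $P_u(x)=y_0+A(x-x_0)$.

## §2. LOCAL SECTIONS OF A MAPPING WITH A SMOOTH SUPPORT FUNCTION

**Theorem 2.1.** *Let $F$ have a smooth support function, and let $y_0\in F(x_0)$. There is a matrix $A$ such that*
$$A^Tp=H_x(x_0,p)\quad\text{for all }p\in N(x_0,y_0).\tag{2.1}$$
*The matrices satisfying (2.1) are exactly the derivatives at $x_0$ of the local sections through $(x_0,y_0)$. In particular, $F$ has local sections.*

**Proof.** Let $p,q\in N=N(x_0,y_0)$. The function $H(x,p)+H(x,q)-H(x,p+q)$ is nonnegative and vanishes at $x_0$, so its gradient vanishes there. Hence $H_x(x_0,\cdot)$ is additive on the convex cone $N$; this is Lemma 3.2 of [3]. Being positively homogeneous, it extends from $N$ to a linear mapping. This gives (2.1).

If $\sigma$ is a local section through $(x_0,y_0)$ and $p\in N$, then $H(x,p)-\langle p,\sigma(x)\rangle$ has a minimum at $x_0$. So $\sigma'(x_0)$ satisfies (2.1).

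Conversely, let $A$ satisfy (2.1), and put $u=(x_0,y_0,A)$. We claim that
$$\operatorname{dist}(P_u(x),F(x))=o(|x-x_0|).\tag{2.2}$$
Otherwise (1.1) gives $c>0$, points $x_j\to x_0$ distinct from $x_0$, and unit vectors $p_j\to p$ with
$$\langle p_j,P_u(x_j)\rangle-H(x_j,p_j)\ge c|x_j-x_0|.\tag{2.3}$$
Passing to the limit, we get $p\in N$. Since $\langle p_j,y_0\rangle\le H(x_0,p_j)$, the left side of (2.3) is at most
$$\langle A^Tp_j-H_x(\xi_j,p_j),\,x_j-x_0\rangle$$
for some $\xi_j\in[x_0,x_j]$. By (2.1) this is $o(|x_j-x_0|)$, a contradiction.

By (2.2), there is a modulus $\omega$ with $\operatorname{dist}(P_u(x),F(x))\le\hat\omega(x-x_0)$ on a closed ball centered at $x_0$. Lemma 2.1 below, applied to $U=\{u\}$, gives the required section. ∎

**Lemma 2.1.** *Let $F$ have a smooth support function. Let $B\subset\Omega$ be a closed ball, and $W$ the concentric open ball of one third its radius. Let $U$ be a compact set of jets $u=(x_0,y_0,A)$ such that $x_0\in\overline W$ and*
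$$\operatorname{dist}(P_u(x),F(x))\le\hat\omega(x-x_0),\qquad x\in B.\tag{2.4}$$
*Then there is $f:W\times U\to R^m$, continuous together with $f_x$, such that $f(x,u)\in F(x)$ and, whenever $x_0\in W$,*
$$f(x_0,u)=y_0,\qquad f_x(x_0,u)=A.$$

**Proof.** Let $\Pi(x,w)$ be the point of $F(x)$ nearest to $w$, and put $\nu(x,w)=w-\Pi(x,w)$. These mappings are continuous. We have
$$D(x,w):=\tfrac12|\nu(x,w)|^2=\max_p\{\langle p,w\rangle-H(x,p)-\tfrac12|p|^2\},$$
and the only maximizer is $p=\nu(x,w)$. By Danskin's theorem [12], $D$ is $C^1$, with
$$D_w=\nu,\qquad D_x=-H_x(x,\nu).\tag{2.5}$$

Fix an even smooth function $\varphi\ge0$ on $R^m$, supported in the unit ball, with integral $1$. Put
$$\Sigma(x,w,s)=\int\Pi(x,w+sz)\varphi(z)\,dz,\qquad s\ge0 .$$
By convexity, $\Sigma(x,w,s)\in F(x)$. For $s>0$, integration by parts gives
$$\Sigma(x,w,s)=w-\int\nu(x,w+sz)\varphi(z)\,dz=w+\frac1s\int D(x,w+sz)\nabla\varphi(z)\,dz.\tag{2.6}$$
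Thus $\Sigma$ is $C^1$ for $s>0$. Since $\Pi(x,\cdot)$ is nonexpansive, $|\Sigma_s|\le1$. Define
$$f(x,u)=\Sigma\bigl(x,P_u(x),\hat\omega(x-x_0)\bigr).$$
Then $f$ is continuous, $f(x_0,u)=y_0$, and $f_x$ exists and is continuous on the set where $x\ne x_0$.

Let $h=x-x_0\neq0$, $s=\hat\omega(h)$ and $w=P_u(x)$. For $|z|\le1$, write $\nu=\nu(x,w+sz)$. By (2.4), $|\nu|\le2s$. Hence $|f(x,u)-P_u(x)|\le2\hat\omega(h)$, which shows that $f_x(x_0,u)=A$. Differentiating (2.6) and using (2.5), we obtain
$$f_x(x,u)-A=\frac1s\int\nabla\varphi(z)\otimes\bigl(A^T\nu-H_x(x,\nu)\bigr)\,dz+\Sigma_s\otimes\nabla\hat\omega(h).\tag{2.7}$$

We estimate the integrand by the argument of Glaeser's inequality [13]. Suppose that $\nu\ne0$, put $p=\nu/|\nu|$, and consider
$$G(\xi)=H(\xi,p)-\langle p,P_u(\xi)\rangle,\qquad\xi\in B.$$
The vector $p$ is normal to $F(x)$ at $w+sz-\nu$. Therefore
$$G(x)=\langle p,sz-\nu\rangle\le s.$$
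On the other hand, (1.1) and (2.4) give $G(\xi)\ge-\hat\omega(\xi-x_0)$ on $B$.

Let $\eta$ be a modulus of continuity of $H_x(\cdot,p)$ on $B$, common to all unit vectors $p$. Choose $k$ with $|k|=|h|$ and $\langle\nabla G(x),k\rangle=-|h||\nabla G(x)|$. Then $x+k\in B$, and
$$-\hat\omega(2h)\le G(x+k)\le s-|h||\nabla G(x)|+|h|\,\eta(|h|).$$
Since $\hat\omega(2h)\le4|h|\omega(|h|)$, it follows that
$$|H_x(x,p)-A^Tp|=|\nabla G(x)|\le5\omega(|h|)+\eta(|h|).$$
Insert this in (2.7), using the homogeneity of $H_x$ in $p$ and the bound $|\nu|\le2s$. We get
$$|f_x(x,u)-A|\le2\bigl(5\omega(|h|)+\eta(|h|)\bigr)\int|\nabla\varphi|\,dz+\omega(|h|).$$
The right side tends to $0$ with $h$, uniformly in $u$. So $f_x$ is also continuous at the points where $x=x_0$. ∎

Further smoothness of $H$ in $x$ gives no further smoothness of the sections.

**Example 2.1.** *For every modulus $\omega$ there is a mapping $F$ from $(-1,1)$ to convex compact subsets of $R^2$ with interior points, such that:*

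(a) *$H$ is an entire function of $x$, and all its $x$-derivatives are continuous in $(x,p)$;*

(b) *some point of $F(0)$ lies on no local section of class $C^{1,\omega}$;*

(c) *$F$ has no $C^1$ parametrization near $0$.*

**Proof.** Put $w_1=1$ and $\alpha_0=1$. Given $w_j$, choose successively
$$0<\alpha_j<\min\{\alpha_{j-1},\exp(-w_j^{-2})\},\qquad 0<t_j<w_j\ \text{ with }\ \omega(t_j)\le\alpha_j,\qquad w_{j+1}=t_j/2 .$$
Then $\sum_{i>j}w_i\le t_j$. Let $I_j^+$ be the segment with ends $\pm(1,\alpha_j)$, and $I_j^-$ the segment with ends $\pm(1,-\alpha_j)$. Put $s_j(x)=\sin(x/w_j)$ and
$$F(x)=\sum_j\frac{w_j}2\Bigl[(1+s_j(x))I_j^++(1-s_j(x))I_j^-\Bigr].$$
The first term already has interior points. In $H(x,p)$, the coefficient of $s_j(x)$ is at most $w_j\alpha_j|p|$ in absolute value. Since $\sum_j w_j\alpha_je^{R/w_j}<\infty$ for every $R$, (a) follows.

For $p=(t,1)$ we have
$$H(x,p)=\sum_iw_i\bigl[\max(|t|,\alpha_i)+s_i(x)\operatorname{sign}(t)\min(|t|,\alpha_i)\bigr].\tag{2.8}$$
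Put $c=\sum w_i\alpha_i$. Then $(0,c)\in F(0)$, and $H(x,(0,1))=c$ for all $x$.

Suppose that $\sigma=(\tau,c-e)$ is a $C^{1,\omega}$ local section through $(0,c)$ at $x=0$. Since $e\ge0$ and $e(0)=0$, we have $e(x)\le C|x|\omega(|x|)$. Taking $t=-\alpha_j$ in (2.8), we find
$$-\alpha_j\tau(x)-e(x)\le\alpha_j\sum_{i>j}w_i-\alpha_j\sum_{i\le j}w_is_i(x).$$
At $x=t_j$ we have $w_is_i(x)\ge t_j/2$ for $i\le j$. Hence
$$\tau(t_j)\ge t_j\,(j/2-1-C)$$
for large $j$. This contradicts the differentiability of $\tau$ at $0$ and proves (b).

Finally, $H(0,(t,1))$ is affine in $t$ for $\alpha_{j+1}<t<\alpha_j$. So all these vectors $(t,1)$ are normal to $F(0)$ at a single point. On this interval,
$$H_x(0,(t,1))=jt+\sum_{i>j}\alpha_i .$$
By (2.1), every local section through that point has $|\sigma'(0)|\ge j$. In a $C^1$ parametrization, $f_x(0,\cdot)$ would be bounded. This proves (c). ∎

## §3. A CRITERION FOR SMOOTH PARAMETRIZATION

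Example 2.1 shows that no degree of smoothness of $H$ in $x$ guarantees a smooth parametrization. The right condition ties the two arguments of $H$ together.

**Definition 3.1.** The mapping $F$ satisfies *condition $(I_\omega)$ near $x_*$* if there are a closed ball $B\subset\Omega$ centered at $x_*$ and a number $L>0$ such that
$$H\Bigl(x_0,\sum_ip_i\Bigr)\le\sum_iH(x_0+h_i,p_i)+L\Bigl|\sum_ip_i\otimes h_i\Bigr|+L\sum_i|p_i||h_i|\,\omega(|h_i|)\tag{3.1}$$
for all $x_0,\ x_0+h_i\in B$ and $p_i\in R^m$, $i=1,\dots,nm+1$.

With one nonzero $p_i$, the inequality says that $F$ is Lipschitz. With $p_1=p_2$, $h_1=-h_2$ and $\omega(r)=r$, it says that $H$ is semiconvex in $x$. The full inequality is related to separate convexity in $x$ and $p$ much as polyconvexity [14] is related to rank-one convexity.

**Theorem 3.1.** *Assume that near $x_*$ at least one of the following holds:*

(A) *$\dim F(x)$ is constant;*

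(B) *$F$ has a smooth support function.*

*Then $F$ has a $C^1$ parametrization near $x_*$ if and only if it satisfies $(I_\omega)$ near $x_*$ for some modulus $\omega$. The control set can be taken in $R^{n+m+nm}$.*

*In case (A), for each given $\omega$, the mapping $F$ has a $C^{1,\omega}$ parametrization near $x_*$ if and only if it satisfies $(I_\omega)$ near $x_*$.*

*The "only if" assertions require neither (A) nor (B).*

**Proof.** By Lemma 3.1 below, (3.1) holds on $B$ exactly when every point of the graph over $B$ carries a jet $u=(x_0,y_0,A)$ with
$$|A|\le L,\qquad\operatorname{dist}(P_u(x),F(x))\le L|x-x_0|\,\omega(|x-x_0|)\quad(x\in B).\tag{3.2}$$
A $C^{1,\omega}$ parametrization supplies such jets by Taylor's formula. This proves necessity.

Conversely, assume $(I_\omega)$. Then $F$ is Lipschitz on $B$. For a small open ball $W$ centered at $x_*$, let $U$ be the set of all jets that satisfy (3.2) and have $x_0\in\overline W$. This set is compact. It suffices to construct $f$ on $W\times U$, of the required class, with
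$$f(x,u)\in F(x),\qquad f(x_0,u)=y_0\quad(x_0\in W),$$
for then $f(x,U)=F(x)$.

*Case (B).* Apply Lemma 2.1 with the modulus $2L\omega$.

*Case (A), $\dim F(x)=m$.* By continuity, a fixed closed ball, with center $z$ and radius $\rho$, lies in $F(x)$ for all $x$ near $x_*$. Put $h=x-x_0$ and
$$f(x,u)=y_0+Ah+\theta\,(z-y_0),\qquad\theta=\frac{4L}\rho\,\hat\omega(h).\tag{3.3}$$
Take $W$ so small that $\theta\le1$ and $L|h|\le\rho/2$ for $x,x_0\in\overline W$. By (3.2), $P_u(x)=y+v$ with $y\in F(x)$ and $|v|\le\rho\theta/2$. For $h\ne0$,
$$f(x,u)=(1-\theta)y+\theta\Bigl[z+Ah+\frac{1-\theta}\theta\,v\Bigr].$$
The point in brackets is within $\rho$ of $z$. Hence $f(x,u)\in F(x)$. Also $f(x_0,u)=y_0$, and (3.3) is of class $C^{1,\omega}$.

*Case (A), $\dim F(x)=d<m$.* Choose orthonormal coordinates $y=(y',y'')\in R^d\times R^{m-d}$ in which $\operatorname{aff}F(x_*)$ is parallel to $R^d\times\{0\}$. Let $F_1(x)$ be the projection of $F(x)$ to $R^d$. For $x$ near $x_*$, the set $F_1(x)$ contains a fixed ball $Z$. Since $\dim F(x)=d$, the set $\operatorname{aff}F(x)$ is the graph of an affine mapping
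$$y''=\ell(x,y')=\lambda(x)+\Lambda(x)y'.\tag{3.4}$$
We show that $\lambda$ and $\Lambda$ are of class $C^{1,\omega}$.

For $y'\in Z$, the point $(y',\ell(x,y'))$ belongs to $F(x)$. So $\lambda$ and $\Lambda$ are bounded, and therefore
$$|y''-\ell(x,y')|\le C\operatorname{dist}\bigl((y',y''),F(x)\bigr)\quad\text{for all }(y',y'').\tag{3.5}$$
Apply this to the points $(y',\ell(x_0,y'))\in F(x_0)$, $y'\in Z$. Since $F$ is Lipschitz, so are $\lambda$ and $\Lambda$.

Now fix $y'\in Z$, and take a jet satisfying (3.2) at the point $(y',\ell(x_0,y'))$. Let $A'$ and $A''$ be the two blocks of its matrix. By (3.5),
$$|\ell(x_0,y')+A''h-\ell(x_0+h,\,y'+A'h)|\le C|h|\,\omega(|h|).$$
Moreover, $\Lambda(x_0+h)A'h=\Lambda(x_0)A'h+O(|h|^2)$. Thus $g=\ell(\cdot,y')$ satisfies
$$|g(x_0+h)-g(x_0)-T(x_0)h|\le C|h|\,\omega(|h|),\qquad T(x_0)=A''-\Lambda(x_0)A',$$
with $C$ independent of $x_0$. Hence $g'=T$. Compare the expansions at $x_0$ and $x_1$ on the ball of radius $|x_0-x_1|$ about $x_0$. This gives
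$$|T(x_0)-T(x_1)|\le C\omega(|x_0-x_1|)$$
near $x_*$. Taking $d+1$ affinely independent points $y'$, we conclude that $\lambda$ and $\Lambda$ are $C^{1,\omega}$.

The projections of the jets (3.2) satisfy (3.2) for $F_1$. By the preceding case, $F_1$ has a $C^{1,\omega}$ parametrization $f_1$; this is trivial if $d=0$. Then $f=(f_1,\ell(x,f_1))$ is a $C^{1,\omega}$ parametrization of $F$. ∎

**Lemma 3.1.** *Fix $B$, $L$ and $\omega$. Inequality (3.1) holds on $B$ if and only if, for all $x_0\in B$ and $y_0\in F(x_0)$, there is a matrix $A$ satisfying (3.2).*

**Proof.** Suppose that the jets exist. Choose $y_0\in F(x_0)$ maximizing $\langle\sum p_i,\cdot\rangle$. By (1.1) and (3.2),
$$\langle p_i,y_0+Ah_i\rangle\le H(x_0+h_i,p_i)+L|p_i||h_i|\omega(|h_i|).$$
Summing over $i$ gives (3.1).

Conversely, assume (3.1), and fix $x_0$ and $y_0$. We need a matrix $A$ with $|A|\le L$ at which all the affine functions
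$$g_{h,p}(A)=\langle p,y_0+Ah\rangle-H(x_0+h,p)-L|p||h|\omega(|h|),\qquad x_0+h\in B,\ p\in R^m,$$
are nonpositive. If there is none, Helly's theorem in $R^{nm}$ gives $nm+1$ of these functions whose maximum is positive on the whole ball $|A|\le L$. By the minimax theorem, some convex combination of them is positive on that ball. Absorb its coefficients in the vectors $p_i$ and minimize over $A$. We obtain
$$\Bigl\langle\sum p_i,y_0\Bigr\rangle-L\Bigl|\sum p_i\otimes h_i\Bigr|>\sum H(x_0+h_i,p_i)+L\sum|p_i||h_i|\omega(|h_i|).$$
This contradicts (3.1). ∎

**Remark 3.1.** Local $C^1$ parametrizations can be joined. Let $\{\chi_j\}$ be a smooth, locally finite partition of unity subordinate to their domains. By convexity, $\sum_j\chi_j(x)f_j(x,u_j)$ parametrizes $F$, with control set $\prod_jU_j$.

**Remark 3.2.** The dimension of a continuous $F$ is lower semicontinuous, hence locally constant on an open dense set. So $(I_\omega)$ always gives a smooth parametrization on an open dense set of states. It need not give one everywhere, as we now show.

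**Example 3.1.** *There is a mapping from a neighborhood of $0\in R^3$ to convex compact subsets of $R^3$ that satisfies $(I_\omega)$ with $\omega(r)=r$ and has no $C^1$ parametrization near $0$.*

**Proof.** Identify $R^3$ with $\mathbb C\times R$. For $x=(s,t)$ with $|s|<1$ and $|t|<1/4$, put
$$E(x)=\{(s+\beta\bar s-t^2\bar\beta,\ 0):\beta\in\mathbb C,\ |\beta|\le2\},\qquad a(x)=\bigl(0,\ \max(|s|^2-t^2,0)^2\bigr).$$
Let $F(x)=\operatorname{co}(E(x)\cup\{a(x)\})$ if $|s|\ge|t|$, and $F(x)=E(x)$ otherwise.

If $|s|\ge2t^2$, then $|\beta\bar s-t^2\bar\beta|\ge|s||\beta|/2$ for all $\beta$. This real-linear expression in $\beta$ therefore takes the value $-s$ at some $|\beta|\le2$. So $0\in E(x)$, and consequently $a(x)\in F(x)$. If $|s|<2t^2$, then $a(x)=0$ and $\operatorname{dist}(a(x),F(x))\le|s|<2t^2$.

We verify (3.2). Convex combinations of jets at $x_0$ preserve (3.2), and the points of $E(x_0)$ lie on polynomial selections with uniformly bounded coefficients. So only the point $a(x_0)$, for $|s_0|\ge|t_0|$, needs attention. Let $x=x_0+h$ satisfy $|s|<2t^2$. Then
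$$|t|\le|t_0|+|h|\le|s_0|+|h|\le|s|+2|h|\le|t|/2+2|h|,$$
so $|t|\le4|h|$. Hence $\operatorname{dist}(a(x),F(x))\le32|h|^2$ for all $x$. Since $a$ is $C^{1,1}$, its Taylor jet at $x_0$ satisfies (3.2).

Suppose that $f$ is a $C^1$ parametrization near $0$. For small $t>0$, choose a control $u$ such that $\sigma=f(\cdot,u)=(\sigma_1,\sigma_2)$ passes through $a(x_t)$ at $x_t=(2t,t)$. Here $\sigma_1$ is the complex component. For $x$ near $x_t$ and $p$ near $(0,1)$ we have $H(x,p)=\langle p,a(x)\rangle$. So $\langle p,\sigma-a\rangle$ has a local maximum at $x_t$ for an open set of $p$. Therefore
$$\sigma_1'(x_t)=0.\tag{3.6}$$

Let $\zeta^3=1$. At $x=(t^2\zeta,t)$, every $(y,0)\in F(x)=E(x)$ satisfies
$$\operatorname{Re}(\bar\zeta y)=t^2\bigl(1+\operatorname{Re}(\beta\zeta)-\operatorname{Re}(\bar\beta\bar\zeta)\bigr)=t^2 .$$
The three cube roots of unity sum to zero, so
$$\sum_\zeta\operatorname{Re}\Bigl(\bar\zeta\,\bigl[\sigma_1(t^2\zeta,t)-\sigma_1(0,t)\bigr]\Bigr)=3t^2 .$$
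Thus $|\sigma_1'|\ge1$ at some point $(s,t)$ with $|s|\le t^2$. As $t\to0$, this and (3.6) contradict the uniform continuity of $f_x$ on compact sets. ∎

For values with interior points, all degrees of smoothness in $x$ from $C^{1,1}$ upward describe the same inclusions.

**Theorem 3.2.** *Let $F(x_*)$ have an interior point. The following properties, each required in some neighborhood of $x_*$, are equivalent.*

(a) *$F$ has a $C^{1,1}$ parametrization.*

(b) *$F$ satisfies $(I_\omega)$ with $\omega(r)=r$.*

(c) *There is a convex compact set $V\subset R^m\times R^{m\times n}\times R^m$ such that*
$$F(x)=\{a+Ax+|x|^2b:\ (a,A,b)\in V\}.$$

(d) *For every finite $k$ there are an integer $q$ and $f\in C^k(R^n\times R^q,R^m)$ such that $F(x)=f(x,[0,1]^q)$.*

**Proof.** Theorem 3.1 shows that (a) implies (b).

Under (b), $F$ is continuous near $x_*$, so its values have interior points there and (3.3) applies. Since $\hat\omega(h)=|h|^2/2$, each $f(\cdot,u)$ has the form $a+Ax+|x|^2b$, with coefficients continuous in $u$. Let $V$ be the convex hull of this compact set of coefficients. As $F(x)$ is convex, (c) follows.

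Lemma 3.2 below, applied to $V$, shows that (c) implies (d). Finally, (d) with $k=2$ gives (a). ∎

The next lemma uses a Cantor set construction of the kind used by Kaufman [15].

**Lemma 3.2.** *For every non-empty convex compact set $V\subset R^l$ and every finite $k$, there are $q$ and $g\in C^k(R^q,R^l)$ with $g([0,1]^q)=V$.*

**Proof.** Put $\rho=4^{-k-1}$. Choose $q$ so that every non-empty bounded set in $R^l$ is a union of $2^q$ non-empty subsets, repetitions allowed, whose diameters are at most $\rho$ times its own. Iterating, we obtain nested sets $V_w$, indexed by words $w$ in $2^q$ letters, with $V_\emptyset=V$. Pick $y_w\in V_w$, and let $w^-$ denote $w$ without its last letter.

Let $Q_\emptyset=[0,1]^q$. Divide each cube $Q_w$ into $2^q$ equal cubes. The children of $Q_w$ are the cubes concentric with these and of half their side. By scaling one function, choose smooth $\chi_w$ with values in $[0,1]$, equal to $1$ on $Q_w$, and supported in the interior of the concentric cube of double side. Put
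$$g=y_\emptyset+\sum_{w\ne\emptyset}\chi_w\,(y_w-y_{w^-}).$$

The terms with words of length $j$ have disjoint supports, and their sum has $C^k$ norm at most $C4^{jk}\rho^{j}=C4^{-j}$. So $g\in C^k$. Each value of a partial sum lies on a segment $[y_{w^-},y_w]$. Hence $g$ takes values in $V$.

Every $y\in V$ belongs to the sets $V_w$ along some infinite branch. At the common point of the corresponding cubes, $g=\lim y_w=y$. ∎

Conditions (i) and (ii) of the following corollary are the hypotheses of [6]. Together with an interior ball condition, they force the inclusion to be a polynomial control system.

**Corollary 3.1.** *Assume that, near $x_*$ and uniformly in unit vectors $p$:*

(i) *$H(\cdot,p)$ is semiconvex;*

(ii) *$\nabla_pH(x,p)$ exists and is Lipschitz in $x$;*

(iii) *$F(x)$ is a union of closed balls of a fixed radius $\rho>0$.*

*Then $F$ has the properties (a)–(d) of Theorem 3.2.*

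**Proof.** By convexity, it suffices to verify (3.2) at a boundary point $y_0$ of $F(x_0)$. Let $p$ be a unit normal there, and put $y(x)=\nabla_pH(x,p)$. Then $y(x_0)=y_0$. By (iii), $F(x)$ contains the ball of radius $\rho$ centered at $y(x)-\rho p$.

The function $H(x,p)=\langle p,y(x)\rangle$ is Lipschitz. By (i), there is a vector $\xi$ with $|\xi|\le C$ and
$$H(x_0+h,p)\ge H(x_0,p)+\langle\xi,h\rangle-C|h|^2 .$$
Put $P=y_0+\langle\xi,h\rangle p$ and $v=P-y(x_0+h)$. Then $|v|\le C|h|$ and $\langle p,v\rangle\le C|h|^2$. Hence $|v+\rho p|^2\le\rho^2+C|h|^2$, and so $\operatorname{dist}(P,F(x_0+h))\le C|h|^2$. ∎

The same construction characterizes Boltyanskii's hypothesis in constant dimension.

**Theorem 3.3.** *Let $F$ be continuous and of constant dimension. Then $F$ has local sections if and only if both of the following hold:*

(a) *$\operatorname{aff}F(x)$ is of class $C^1$, that is, locally it has the form (3.4) with $\lambda,\Lambda\in C^1$;*

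(b) *every point of the graph carries a jet satisfying (2.2).*

**Proof.** A local section gives (b). Local sections through $d+1$ affinely independent points of $F(x_0)$, where $d=\dim F(x_0)$, give (a).

Conversely, project a jet satisfying (2.2) to $R^d$, as in the proof of Theorem 3.1. The projected jet satisfies (3.2) for $F_1$ near $x_0$, with suitable $L$ and $\omega$. Formula (3.3), applied to this one jet, gives a local section $\sigma_1$ of $F_1$. Then $(\sigma_1,\ell(x,\sigma_1))$ is a local section of $F$ through the given point. ∎

## §4. THE SUPPORT PRINCIPLE FOR A DISCRETE INCLUSION

Consider trajectories $x=(x(0),\dots,x(K))$ in $R^n$ subject to
$$x(k+1)\in\bigcap_iA_i^k(x(k))\quad(0\le k<K),\qquad 0\in\bigcap_iB_i^k(x(k))\quad(0\le k\le K).$$
The intersections are finite, and all the mappings have convex compact values. Let $S:R^{n(K+1)}\to R^l$ be $C^1$. Let $M\subset R^l$ be a convex cone that contains $0$ and is not a subspace, and put
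$$M^-=\{\psi:\langle\psi,\mu\rangle\le0\text{ for all }\mu\in M\}.$$
As in [3], an admissible trajectory $\mathring x$ is *optimal* if, for admissible $x$, the inclusion $S(\mathring x)-S(x)\in M$ implies $S(x)-S(\mathring x)\in M$.

Theorem 2.1 removes the assumption in [3] that the values have interior points. Results of this kind can also be reached through generalized gradients (see [16]). Here the implicit function theorem suffices.

**Theorem 4.1.** *Assume that all the mappings $A_i^k$, $B_i^k$ have smooth support functions, and let $\mathring x$ be optimal. Then there are vectors $\psi\in M^-$, $\psi_i(k)$ and $\varphi_i(k)$, not all zero, such that*
$$H^{A_i^k}(\mathring x(k),\psi_i(k))=\langle\psi_i(k),\mathring x(k+1)\rangle,\qquad H^{B_i^k}(\mathring x(k),\varphi_i(k))=0,$$
*and, for $k=0,\dots,K$,*
$$\sum_i\psi_i(k-1)=\sum_iH_x^{A_i^k}(\mathring x(k),\psi_i(k))+\sum_iH_x^{B_i^k}(\mathring x(k),\varphi_i(k))+\frac{\partial\langle\psi,S\rangle}{\partial x(k)}(\mathring x).$$
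*Terms containing $\psi_i(-1)$ or $\psi_i(K)$ are omitted.*

**Proof.** Let $F(x)$ be the product of all the sets $A_i^k(x(k))-x(k+1)$ and $B_i^k(x(k))$. This mapping has a smooth support function, and $x$ is admissible exactly when $0\in F(x)$. By Theorem 2.1, there is a local section $\sigma_0$ through $(\mathring x,0)$. Put $A=\sigma_0'(\mathring x)$, and consider the convex cone
$$\mathcal C=\{(Ah+\lambda y,\ S'(\mathring x)h+\mu):\ h\in R^{n(K+1)},\ \lambda\ge0,\ y\in F(\mathring x),\ \mu\in M\}.$$
Take $\mu_0\in\operatorname{ri}M$, and suppose that $w=(0,-\mu_0)$ is interior to $\mathcal C$. Then it is interior to a subcone in which only finitely many $y_j\in F(\mathring x)$ and $\mu_j\in M$ are used as generators. Choose local sections $\sigma_j$ through $(\mathring x,y_j)$, and put
$$\Phi(h,\lambda,\kappa)=\Bigl(\bigl[\sigma_0+\textstyle\sum_j\lambda_j(\sigma_j-\sigma_0)\bigr](\mathring x+h),\ \ S(\mathring x+h)-S(\mathring x)+\sum_j\kappa_j\mu_j\Bigr).$$
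This mapping is $C^1$, $\Phi(0)=0$, and $\Phi'(0)$ is surjective. Moreover, $\Phi'(0)v=w$ for some $v$ whose components $\lambda_j,\kappa_j$ are all positive. By the implicit function theorem, $\Phi(tv+o(t))=tw$ along a curve.

For small $t>0$, convexity of the values makes the resulting trajectory $x$ admissible. It satisfies
$$S(\mathring x)-S(x)\in t\mu_0+M\subset\operatorname{ri}M.$$
Since $M$ is not a subspace, $\operatorname{ri}M$ does not meet $-M$. This contradicts optimality.

Therefore $\mathcal C$ is not the whole space, and some nonzero functional $(p,\psi)$ is nonpositive on it. This means that
$$p\in N(\mathring x,0),\qquad\psi\in M^-,\qquad A^Tp+S'(\mathring x)^T\psi=0 .$$
By (2.1), $A^Tp=H_x(\mathring x,p)$. Writing the components of $p$ as $\psi_i(k)$ and $\varphi_i(k)$, we obtain the assertion. ∎

**Remark 4.1.** In continuous time, Theorem 3.1 and Filippov's selection lemma show that, under (A) or (B) together with $(I_\omega)$, the inclusion $\dot x\in F(x)$ has the same trajectories as a smooth control system with compact control set. The classical maximum principle then applies directly. By Example 2.1, a smooth support function alone does not give such a system, although it gives local sections at every point.
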